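\documentclass[12pt,oneside]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\T}{\mathcal T}
\newcommand{\B}{\mathcal B}
\newcommand{\OO}{\mathcal O}
\newcommand{\best}{\operatorname{best}}
\newcommand{\one}[1]{\langle #1\rangle}

\begin{document}

\title[Depth of Reasoning in School Choice]{Comparing School Choice Mechanisms by the Depth of Reasoning They Require}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Many admissions systems have replaced one manipulable mechanism with another. We compare such mechanisms by the number of rounds of inference a student needs to find a list that is certainly optimal, when students who have found such a list use it and the rest may report anything. For every finite information structure and every student, this number is weakly lower under Gale-Shapley with lists of length $k$ than under any regular mechanism with lists of length at most $k$. The regular mechanisms include Boston, First-Preference-First and all stable mechanisms. When schools share a priority order, we also prove that longer Gale-Shapley lists weakly shrink the set of matchings that survive each round of elimination of (ordinally) weakly dominated lists. Without a shared order this can fail. If the shared order is commonly known and all students perform the elimination, it delivers the stable matching in every state whenever some mechanism with the same list length could do so under some behavior.
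\end{abstract}

\maketitle

\section{Introduction}

Chicago, Denver, Ghana, many Chinese provinces and dozens of English local authorities have changed their admission rules, often after complaints about gaming. Some lengthened the list that a student may submit. Others reduced the weight that schools put on their position in that list. In nearly every case the new rule can still be manipulated \cite{PS,CK}. In what sense did these reforms help?

Bonkoungou and Nesterov \cite{BN} answer that the reforms raised \emph{immunity to strategic admissions}: each student can reach fewer schools by a profitable misreport. They also point to two things that this answer leaves out. First, it allows the other students to submit arbitrary lists, even lists that they would never choose. Their equilibrium refinement addresses this only at profiles where all students but one are truthful. Second, they suggest that what families really mind may be the difficulty of finding an optimal strategy.

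These two issues are connected. A student chooses his list by asking which schools will still be open to him, and this depends on what he knows and on what he can infer about the others. We turn this reasoning into a criterion.

In the first round, some students have a list that is optimal whatever the others do. Call them \textbf{settled}. In the second round, further students have a list that is optimal provided the settled students use their optimal lists, and so on. A student's \textbf{depth} is the round in which he is settled, or infinity if he never is. Under a strategy-proof mechanism everyone is settled in the first round. Nothing is assumed about unsettled students, who may make any mistake. What students know about preferences, priorities, capacities and each other's knowledge is described by an arbitrary finite information structure.

Our main result (Theorem \ref{main}) is that \emph{in every information structure, Gale-Shapley with lists of length $k$ minimizes the depth of every student at once}, among regular mechanisms with lists of length at most $k$. Regularity consists of two conditions on one-school lists. It holds for the Boston, First-Preference-First and Chinese parallel mechanisms, and for every stable mechanism. Moreover, until a student is settled, every set of attainable schools that he must consider under Gale-Shapley is one that he must also consider under the other mechanism. It follows that his minimax regret is weakly lower in every round, whatever his utilities and beliefs. We also rank the Chinese mechanisms among themselves, provided there are enough unpredictable low-priority applicants to fill the schools (Theorem \ref{china}).

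The difficulty is that a reform changes what the other students do. Longer lists let them make more applications and start more rejection chains, so one might expect their effect to become harder to predict. The proof rests on an invariance: under any regular mechanism, the settled students affect the options of the others exactly as if they had reported their full preferences to unconstrained Gale-Shapley, as long as each unsettled student lists at most one school.

We then let unsettled students reason too, by iterated elimination of weakly dominated lists. Suppose that schools share a priority order, as with an entrance examination. Then longer Gale-Shapley lists weakly shrink the set of surviving \emph{matchings}, in every state and every round (Theorem \ref{nested}). In particular, each student's worst surviving assignment weakly improves. Without a shared order, a game can be solved by elimination with two-school lists and remain unsolved with three (Proposition \ref{paradox}). Finally, if the shared order is commonly known and everyone performs the elimination, we determine exactly which list lengths deliver the stable matching. No other mechanism can deliver it with shorter lists (Theorem \ref{width}).

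\subsection*{Illustrative Example}
Take the stylized Chicago market of \cite{BN}. There are ten schools with 400 seats each and 10,000 students ranked by a common score. All schools are acceptable, and everyone prefers each of five elite schools to each of the other five. Suppose that these facts and the score ranking are common knowledge, and that otherwise each student knows only his own preferences.

In 2009 Chicago moved from Boston with four choices ($\beta^4$) to serial dictatorship with four choices ($SD^4$). In 2010 it moved to six choices ($SD^6$). Table \ref{tab} gives the depths, which are verified in the appendix.

\begin{table}[h]
\begin{tabular}{lrrr}\toprule
Mechanism & Depth 1 & Depth 2 & Never settled\\\midrule
$\beta^4$ & 400 & 0 & 9,600\\
$SD^4$ & 1,600 & 0 & 8,400\\
$SD^6$ & 2,400 & 7,600 & 0\\\bottomrule
\end{tabular}
\medskip
\caption{Number of students by depth in the stylized Chicago market.}\label{tab}
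\end{table}

Under $SD^4$ the top 1,600 students can safely list their favorite schools. They may fill any four elite schools, so every later student would have to list all five, and the reasoning stops. Under $SD^6$ the students settled in the first round certainly fill all the elite schools. Everyone else can skip these and list the other five. Thus $SD^6$ is not strategy-proof, but here it gives every student an optimal list after at most one inference about the others.

\medskip
The closest earlier work concerns the first round. Decerf and Van der Linden \cite{DV} compare mechanisms by the occurrence of dominant strategies, which is our depth one. Nesterov, Rospuskova and Rubtcova \cite{NRR} strengthen both that criterion and immunity. Pathak and S\"onmez \cite{PS} and Bonkoungou and Nesterov \cite{BN23} compare deviations from truthful profiles. Haeringer and Klijn \cite{HK} show that under complete information the set of Nash equilibrium outcomes of Gale-Shapley \emph{grows} with the list length, the opposite direction to Theorem \ref{nested}. To our knowledge, the reforms have not previously been ranked for all rounds of reasoning and all information structures.

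Section 2 sets up the model and Section 3 gives the results on depth. Section 4 relates them to earlier criteria. Section 5 treats iterated weak dominance and Section 6 concludes. The appendix contains the proofs.

\section{Model}

The sets $I$ of students and $S$ of schools are finite. Student $i$ has a strict preference $P_i$ over $S\cup\{\emptyset\}$, where $\emptyset$ means being unmatched, and $R_i$ is the associated weak preference. A school is acceptable if he prefers it to $\emptyset$. An \textbf{environment} $(\succ,q)$ gives each school $s$ a strict priority order $\succ_s$ and a capacity $q_s\ge1$. A matching $\mu:I\to S\cup\{\emptyset\}$ respects the capacities.

A \textbf{list} is a possibly empty sequence of distinct schools. As a report, $P_i$ is the list of all of $i$'s acceptable schools in their true order. We write $\one{s}$ for the list containing only $s$, and $\one{\emptyset}$ for the empty list. These lists are \textbf{simple}. For a given student and a set $X\subseteq S$, let $\best(X)$ be his favorite element of $X\cup\{\emptyset\}$, and let $[X]$ list the acceptable members of $X$ in their true order.

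School $s$ is \textbf{closed} to student $i$ in $\mu$ if all its seats go to students with higher priority than $i$. A matching is \textbf{stable} for a profile of lists $y$ if each student gets a listed school or nothing, and each school he lists above his assignment is closed to him. (If he is unmatched, this applies to all his listed schools.) We use three classical facts.
\begin{itemize}
\item[(F1)] According to the lists, there is a stable matching that is best for all students, denoted $GS(y)$, and one that is worst for all students \cite{GS,RS}.
\item[(F2)] All stable matchings match the same set of students \cite{Roth86,RS}.
\item[(F3)] Under $GS$, truthful reporting is a best response to all lists of the others \cite{DF,Roth82}.
\end{itemize}

\subsection{Mechanisms}
A \textbf{mechanism with cap $k\ge 1$} maps each environment and each profile of lists of length at most $k$ to a matching that gives every student a listed school or nothing. We usually omit the environment from the notation. The \textbf{option set} $O_i^\varphi(y_{-i})$ consists of the schools that $i$ can get with some list when the others submit $y_{-i}$ to mechanism $\varphi$.

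\subsubsection*{Gale-Shapley} $GS^k$ is $GS$ with cap $k$. When all schools have the same priority order it is the serial dictatorship $SD^k$: in that order, each student takes the first school on his list with a free seat.

\subsubsection*{First-Preference-First} Some designated schools reorder their applicants by the position at which they list the school, using $\succ_s$ to break ties. $FPF^k$ runs $GS^k$ with these priorities.

\subsubsection*{Chinese parallel and Boston} $Ch^{(e)}$ runs $GS$ on the first $e$ entries of the lists and makes the resulting assignments final. It then runs $GS$ on the next $e$ entries of the unmatched students with the remaining seats, and so on. It may have any cap of at least $e$. With cap $e$ it is $GS^e$. The Boston mechanism $\beta^k$ is $Ch^{(1)}$ with cap $k$.

\begin{definition}
A mechanism is \textbf{regular} if the following hold in every environment.
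\begin{itemize}
\item[(R1)] When all lists are simple, each school admits its highest-priority applicants up to capacity.
\item[(R2)] If a student who gets $s\in S\cup\{\emptyset\}$ switches to $\one{s}$, he still gets $s$, and every other student with a simple list keeps his assignment.
\end{itemize}
\end{definition}

The first half of (R2) is P\'apai's singleton-attainability \cite{Papai}. The second half is a weak form of non-bossiness.

Call a mechanism \textbf{rank-adjusted stable} if it works as follows. In each environment, each school $s$ has a strict order over pairs (student, position on his list). This order compares the pairs $(i,1)$ according to $\succ_s$, and puts $(i,1)$ above $(i,r)$ for $r>1$. The mechanism selects some matching that is stable when applicants are prioritized by their pairs. Related classes are studied in \cite{AP,Papai,Eguchi}.

\begin{lemma}\label{reg}
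Every rank-adjusted stable mechanism is regular. In particular, $GS^k$, $FPF^k$, $Ch^{(e)}$, $\beta^k$ and every mechanism that is stable for the submitted lists are regular.
\end{lemma}

\subsection{Information}
An \textbf{information structure} has a finite set $\Omega$ of states. State $\omega$ specifies a preference profile $P(\omega)$ and an environment. Each student has a partition of $\Omega$, and his own preference is constant on each cell. A \textbf{type} $t$ is a student together with one of his cells. We write $\omega\in t$ for the states in that cell, and $t_i(\omega)$ for the type of $i$ at $\omega$.

The structure also names a possibly empty set of \textbf{erratic} students, whose lists nobody can predict. It is \textbf{crowded} if some set of erratic students, the \textbf{crowd}, has two properties at every state: it has at least $\sum_s q_s$ members, and they come below all other students at every school. We assume a crowd only where we say so.

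\section{Results}

Fix an information structure and a mechanism $\varphi$. We define the set $\Sigma^L(t)$ of lists that type $t$ may submit after $L$ rounds of reasoning.

\begin{definition}\label{depth}
Initially no type is settled, and $\Sigma^0(t)$ contains all lists within the cap. For $L\geq0$:
\begin{itemize}
\item A \textbf{round-$L$ scenario} for student $i$ at $\omega$ is a profile $y_{-i}$ with $y_j\in\Sigma^L(t_j(\omega))$ for all $j\ne i$.
\item A list is \textbf{$L$-optimal} for type $t$ if it is a best response in every round-$L$ scenario at every $\omega\in t$.
\item An unsettled type $t$ of a non-erratic student is \textbf{settled in round $L+1$} if it has an $L$-optimal list. Then $\Sigma^{L+1}(t)$ is a nonempty set of its $L$-optimal lists. For all other types, $\Sigma^{L+1}(t)=\Sigma^L(t)$.
\end{itemize}
The \textbf{depth} $d_\varphi(t)$ is the round in which $t$ is settled, or $\infty$ if there is none.
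\end{definition}

A newly settled type may keep all its optimal lists or select among them by any convention. Our results hold for every such choice. Let $\T_\varphi^L$ be the set of types of depth at most $L$. Let $\OO_\varphi^L(i,\omega)$ be the family of option sets that $i$ has in the round-$L$ scenarios at $\omega$.

\begin{theorem}\label{main}
Let $\varphi$ be a regular mechanism with cap at most $k$. In every information structure, for every type $t$ of every student $i$:
\begin{itemize}
\item[(a)] $d_{GS^k}(t)\le d_\varphi(t)$;
\item[(b)] $\OO^L_{GS^k}(i,\omega)\subseteq\OO^L_\varphi(i,\omega)$ for all $L<d_{GS^k}(t)$ and all $\omega\in t$.
\end{itemize}
\end{theorem}

The minimal depths can be described without reference to strategies. For a set $\T$ of types and a type $t$ of student $i$, let $U(t,\T)$ be the set of schools that $i$ might receive from \emph{unconstrained} Gale-Shapley when he and the types in $\T$ are truthful. Formally, $s\in U(t,\T)$ if $s=GS_i(P_i,y_{-i})$ at some $\omega\in t$, for some lists $y_{-i}$ of any length such that $y_j=P_j(\omega)$ whenever $t_j(\omega)\in\T$.

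\begin{theorem}\label{char}
Under $GS^k$, a type $t\notin\T^L_{GS^k}$ of a non-erratic student is settled in round $L+1$ if and only if $|U(t,\T^L_{GS^k})|\le k$. In that case, listing these schools in their true order is $L$-optimal.
\end{theorem}

When the process reaches everyone, the cap need not hurt anyone.

\begin{proposition}\label{outcome}
Suppose that all types present at $\omega$ have finite depth under $GS^k$, and that the optimal lists they use contain only acceptable schools, in their true order. Then every student weakly prefers his assignment to the one he has in $GS(P(\omega))$.
\end{proposition}

\subsection{Reforms and depth}

\subsubsection*{In England and Wales}
Most of these reforms replaced First-Preference-First by Gale-Shapley with the same or a higher cap. Theorem \ref{main} and Lemma \ref{reg} give the following, for arbitrary priorities.

\begin{corollary}
If $\ell\le k$, then $d_{GS^k}(t)\le d_{FPF^\ell}(t)$ for every type in every information structure.
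\end{corollary}

The gap can be infinite. Take one-seat schools with the common order $1\succ2\succ3$, and let students $1$ and $3$ be erratic. Student $2$ accepts only $s'$ and $s$, in this order, and $s$ is a designated school. For $k\ge2$ his depth under $GS^k$ is one. Under $FPF^k$ he must put $s'$ first, in case the others list nothing. But then he loses the attainable school $s$ when $1$ lists $s'$ and $3$ lists $s$. So he is never settled.

\subsubsection*{In Chicago, Denver and Ghana}
These reforms replaced Boston or lengthened the list.

\begin{corollary}
If $\ell\le k$, then $d_{GS^k}(t)\le d_{GS^\ell}(t)\le d_{\beta^\ell}(t)$ for every type in every information structure.
\end{corollary}

Table \ref{tab} shows that both gaps can be infinite.

\subsubsection*{In China}
These reforms raised the parameter $e$. In a crowded market, $e$ acts exactly like a cap.

\begin{theorem}\label{china}
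In every crowded information structure, $d_{Ch^{(e)}}(t)=d_{GS^e}(t)$ for every type. Hence, in such a structure, $d_{Ch^{(e)}}(t)\le d_{Ch^{(e')}}(t)$ whenever $e\geq e'$.
\end{theorem}

In particular, in a crowded market Boston with lists of any length requires the same depth as a system with a single application.

\section{Comparison with Immunity and Manipulability}

Part (b) of Theorem \ref{main} also applies to students who are never settled. Give type $t$ of student $i$ any utility function $u$ representing his preference, and any belief $\pi$ over his states. His \textbf{minimax regret} after $L$ rounds is
\[
r^L_\varphi(t)=\min_x\sum_{\omega\in t}\pi(\omega)\max_{y_{-i}}\Big(u\big(\best(O^\varphi_i(y_{-i}))\big)-u\big(\varphi_i(x,y_{-i})\big)\Big),
\]
where $x$ ranges over lists within the cap and $y_{-i}$ over the round-$L$ scenarios at $\omega$. Say that $s$ is a \textbf{strategic admission} for $t$ in round $L$ if, in some such scenario, he can get $s$ and prefers it to the outcome of his true list truncated at the cap.

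\begin{corollary}\label{regret}
Let $\varphi$ be regular with cap at most $k$. In every information structure and for every type $t$:
\begin{itemize}
\item[(a)] $r^L_{GS^k}(t)\le r^L_\varphi(t)$ for all $L$, $u$ and $\pi$;
\item[(b)] for $L<d_{GS^k}(t)$, every strategic admission in round $L$ under $GS^k$ is one under $\varphi$.
\end{itemize}
\end{corollary}

With $L=0$, part (b) gives the inclusions in Theorems 1 and 2 of \cite{BN}. So their comparisons of $GS^k$ with $FPF^k$ and with $GS^\ell$ are the case in which nobody has yet drawn an inference.

The same paper shows that the English reform cannot be ranked by the manipulability criterion of \cite{PS}. In its counterexample, a manipulation succeeds under $GS^3$ and fails under $FPF^3$. It fails because a displaced student loses a school at which he has top priority, having listed it second, and this starts a chain that returns to the manipulator. The displaced student's list is not a best response in that scenario. This is why depth escapes the problem: an unsettled student may rely only on lists that remain best responses whatever he himself does.

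\section{Iterated Weak Dominance}

A student with no optimal list can still discard bad ones. We now use iterated elimination of weakly dominated strategies in its ordinal form \cite{Moulin}, applied type by type.

\begin{definition}
Let $A^0(t)$ contain all lists within the cap. An \textbf{$L$-admissible scenario} for type $t$ of student $i$ is a state $\omega\in t$ together with lists $y_j\in A^L(t_j(\omega))$ for $j\ne i$. One list \textbf{$L$-dominates} another if it is at least as good in all these scenarios and better in one. The set $A^{L+1}(t)$ consists of the members of $A^L(t)$ that no member of $A^L(t)$ $L$-dominates, except that erratic students keep all lists.
\end{definition}

Let $M^L_\varphi(\omega)$ be the set of matchings that $\varphi$ produces at $\omega$ from lists $y_i\in A^L(t_i(\omega))$.

\begin{theorem}\label{nested}
Suppose that at each state all schools share a priority order, which may vary with the state. Let $\ell\le k$.
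\begin{itemize}
\item[(a)] $M^L_{GS^k}(\omega)\subseteq M^L_{GS^\ell}(\omega)$ for all $L$ and $\omega$.
\item[(b)] If the structure is crowded, the same inclusion holds with $Ch^{(\ell)}$ in place of $GS^\ell$, for matchings restricted to the students outside the crowd. This covers Boston with any cap.
\end{itemize}
In both cases, if a type of a non-erratic student has a list that is a best response in all $L$-admissible scenarios of the other mechanism, it has such a list under $GS^k$.
\end{theorem}

With cap $|S|$ the true list is never eliminated, by (F3). So the sets in (a) form a decreasing chain as the cap rises, and all of them contain the stable matching. A longer list never makes a new outcome possible, and it weakly improves each student's worst one. The shared order cannot be dropped from the theorem.

\begin{proposition}\label{paradox}
There is an information structure with school-specific priorities and no erratic students, and a student $h$, with the following properties. Under $GS^2$ the elimination leaves a single matching at each state, and $h$ gets his first choice in it. Under $GS^3$, for every $L\geq1$, no matching in any $M^L_{GS^3}(\omega)$ gives $h$ his first choice, and he has no list that is a best response in all $L$-admissible scenarios.
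\end{proposition}

Our last result asks how long the lists need to be. The \textbf{width} of an information structure is the largest number of different schools that one type can receive under truthful, unconstrained Gale-Shapley. That is, it is the maximum over students $i$ and their types $t$ of
\[
\big|\{GS_i(P(\omega)):\omega\in t\}\setminus\{\emptyset\}\big|.
\]

\begin{theorem}\label{width}
Suppose that all schools share one priority order, the same at all states, and that no student is erratic. The following are equivalent.
\begin{itemize}
\item[(a)] The width is at most $k$.
\item[(b)] Every type has finite depth under $GS^k$.
\item[(c)] For some $L$, $M^L_{GS^k}(\omega)=\{GS(P(\omega))\}$ at every state.
\item[(d)] Some mechanism with cap $k$, regular or not, and some choice of a list for each type produce $GS(P(\omega))$ at every state.
\end{itemize}
\end{theorem}

\section{Conclusion}

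Bonkoungou and Nesterov \cite{BN} end by asking why designers accept manipulable mechanisms when a strategy-proof one is available. Theorem \ref{width} gives a partial answer for examination-based systems with known ranks. If the cap is at least the width, iterated dominance already leads to the outcome of the strategy-proof mechanism. Whether or not the cap is that high, and whatever the priorities, Theorem \ref{main} shows that no regular mechanism with the same cap lets any student find an optimal list in fewer rounds.

Other work has measured strategic demands by orders of belief. B\"orgers and Li \cite{BL} study mechanisms in which first-order beliefs suffice, Zhang \cite{Zhang} studies level-$k$ play in the Boston mechanism, and Alcalde \cite{Alcalde} studies dominance solvability in marriage markets.

Our results have limits. Depth counts rounds of inference, and not the computation within a round. We do not rank expected welfare in Bayes-Nash equilibrium. Top trading cycles and efficiency-adjusted deferred acceptance are not regular, so Theorem \ref{main} does not cover them. Theorem \ref{nested} does not cover general First-Preference-First mechanisms.

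\section*{Appendix: Proofs}

\begin{proof}[Proof of Lemma \ref{reg}]
With simple lists all applications are in position one, so stability gives (R1).

For (R2), let $\mu=\varphi(y)$, $s=\mu(j)$ and $y'=(\one{s},y_{-j})$. The switch leaves the pairs of the other students unchanged and, if $s$ is a school, weakly raises $j$'s pair there. Also, $j$ now lists nothing above $s$. So $\mu$ is stable for $y'$ and the priorities that $y'$ induces. So is $\varphi(y')$. By (F2) the two matchings match the same students. For a student with a simple list, including $j$, this determines the assignment.

It remains to give the orders over pairs. Stable mechanisms and the undesignated schools of $FPF^k$ order $(i,r)$ by priority and then by position. Designated schools use position and then priority. For $Ch^{(e)}$, use the stage $\lceil r/e\rceil$, then priority, then position. Its outcome is stable for this order, since a school that rejects a student is filled by applicants from earlier stages and higher-priority applicants from the same stage.
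\end{proof}

Two consequences are used throughout. First, in a regular mechanism, $s\in O_i^\varphi(y_{-i})$ if and only if the list $\one{s}$ gives $i$ school $s$. Second,
\begin{equation}\label{first}
GS_i(x,y_{-i})\text{ is the first school of $x$ in }O_i^{GS}(y_{-i}),\text{ or $\emptyset$ if there is none.}
\end{equation}
Indeed, any school he gets is an option, and an option listed above his outcome would contradict (F3) for a student whose true list is $x$.

The next lemma refines the device in \cite{BN} of letting each student list only his assignment. Its first step is known: the option set can be read from the student-worst stable matching of the other students (\cite{GHT}; see also \cite{ANT}). We include the argument.

\begin{lemma}\label{simple}
Fix an environment, a student $i$, lists $y_{-i}$ and a set $K\subseteq I\setminus\{i\}$. The lists of the students in $K$ can be replaced by simple lists without changing $O^{GS}_i$.
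\end{lemma}

\begin{proof}
Consider the market of the students other than $i$, with lists $y_{-i}$. We claim that $s\notin O_i^{GS}(y_{-i})$ if and only if $s$ is closed to $i$ in some stable matching of this market. If $GS(\one{s},y_{-i})$ leaves $i$ unmatched, it provides such a matching. Conversely, such a matching is stable for $(\one{s},y_{-i})$ with $i$ unmatched, and (F2) applies.

Let $\mu$ be the student-worst stable matching of the market. For any $h\in I$:
\begin{equation}\label{closed}
\text{if $s$ is closed to $h$ in a stable matching $\nu$, then it is closed to $h$ in $\mu$.}
\end{equation}
Otherwise $\mu$ leaves a seat of $s$ empty, or gives it to $h$ or to someone below $h$. Then some $j\in\nu^{-1}(s)$ is not at $s$ in $\mu$. By the choice of $\mu$, he lists $s$ above $\mu(j)$. Since $j\succ_s h$, school $s$ is not closed to $j$ in $\mu$, which contradicts stability. Thus $O_i^{GS}(y_{-i})$ is the set of schools that are not closed to $i$ in $\mu$.

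Now give each $j\in K$ the list $\one{\mu(j)}$, and let $\mu'$ be the student-worst stable matching of this new market. The matching $\mu$ is stable in the new market, so $\mu'=\mu$ on $K$ by (F2). By \eqref{closed} in the new market, a school closed to a student in $\mu$ is closed to him in $\mu'$. In particular, every school that $j\in K$ originally listed above $\mu(j)$ is closed to him in $\mu'$. Hence $\mu'$ is stable in the original market.

Applying \eqref{closed} in both markets shows that the same schools are closed to $i$ in $\mu$ and in $\mu'$. So his two option sets agree.
\end{proof}

The following invariance is the main step. It holds even though a settled student's list may omit acceptable schools, misorder them or contain useless entries.

\begin{lemma}\label{key}
Let $\varphi$ be regular. Fix $L$ and $\omega$, let $J=\{j:t_j(\omega)\in\T^L_\varphi\}$, and take any $y_j\in\Sigma^L(t_j(\omega))$ for $j\in J$. For all simple lists $z$ of the students outside $J$,
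\[
\varphi_h(y_J,z)=GS_h(P_J(\omega),z)\qquad\text{for every }h\notin J.
\]
\end{lemma}

\begin{proof}
Write $P=P(\omega)$. Order $J$ as $j_1,\dots,j_r$ by nondecreasing depth, and let $J_p=\{j_1,\dots,j_p\}$. We prove the statement with $J_p$ in place of $J$, by induction on $p$. For $p=0$ it is (R1).

Assume it for $p<r$. Let $j=j_{p+1}$ have depth $d$, and fix simple lists $z$ for the students outside $J_{p+1}$. Every student of depth less than $d$ is in $J_p$, and every other student may submit any list after $d-1$ rounds. So $(y_{J_p},z)$ is a round-$(d-1)$ scenario for $j$, and $y_j$ is a best response to it.

Apply the induction hypothesis with $j$ submitting each one-school list in turn. This gives
\[
O_j^\varphi(y_{J_p},z)=O_j^{GS}(P_{J_p},z).
\]
Call this set $B$, and let $s=\best(B)$ according to $P_j$. Student $j$ gets $s$ from $\varphi$ with $y_j$, since it is a best response. He gets $s$ from $GS$ with $P_j$, by \eqref{first}. Therefore, for $h\notin J_{p+1}$,
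\[
\varphi_h(y_{J_p},y_j,z)=\varphi_h(y_{J_p},\one{s},z)=GS_h(P_{J_p},\one{s},z)=GS_h(P_{J_p},P_j,z).
\]
The outer equalities are (R2) for $\varphi$ and for $GS$. The middle one is the induction hypothesis.
\end{proof}

For a set $\T$ of types, let $\B(i,\omega,\T)$ be the family of sets $O_i^{GS}(y_{-i})$ at $\omega$, where $y_j=P_j(\omega)$ if $t_j(\omega)\in\T$ and the other lists are arbitrary. This family weakly shrinks as $\T$ grows. By \eqref{first},
\begin{equation}\label{U}
U(t,\T)=\{\best(B):\omega\in t,\ B\in\B(i,\omega,\T)\}\setminus\{\emptyset\}.
\end{equation}
We write $y^e$ for the lists $y$ truncated after $e$ entries.

\begin{lemma}\label{families}
Let $\varphi$ be regular and let $t\notin\T^L_\varphi$ be a type of student $i$.
\begin{itemize}
\item[(a)] $\B(i,\omega,\T^L_\varphi)\subseteq\OO^L_\varphi(i,\omega)$ for all $\omega\in t$. Hence every $L$-optimal list of $t$ contains all schools in $U(t,\T^L_\varphi)$.
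\item[(b)] If $\varphi=Ch^{(e)}$, and in particular if $\varphi=GS^e$, the two families are equal. If also $|U(t,\T_\varphi^L)|\le e$, then $[U(t,\T_\varphi^L)]$ is $L$-optimal.
\end{itemize}
\end{lemma}

\begin{proof}
Fix $\omega\in t$. Let $J$ be as in Lemma \ref{key}, and let $K=I\setminus(J\cup\{i\})$. Apply Lemma \ref{key} with $i$ submitting each one-school list. For all $y_J$ as in that lemma and all simple $z_K$, we obtain
\begin{equation}\label{same}
O_i^\varphi(y_J,z_K)=O_i^{GS}(P_J(\omega),z_K).
\end{equation}

(a) By Lemma \ref{simple}, each member of $\B(i,\omega,\T_\varphi^L)$ equals the right side of \eqref{same} for some simple $z_K$. The left side belongs to $\OO_\varphi^L(i,\omega)$. By \eqref{U}, each school in $U(t,\T_\varphi^L)$ is therefore $i$'s best option in some round-$L$ scenario. An $L$-optimal list must give him that school, so it must contain it.

(b) Under $Ch^{(e)}$ the outcome of a simple list is decided in the first stage, so $O_i^\varphi(y_{-i})=O_i^{GS}(y^e_{-i})$. Take a round-$L$ scenario $y_{-i}$. By Lemma \ref{simple} and \eqref{same}, there are simple lists $z_K$ with
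\[
O_i^\varphi(y_{-i})=O_i^{GS}(y^e_J,z_K)=O_i^\varphi(y_J,z_K)=O_i^{GS}(P_J(\omega),z_K).
\]
This proves the reverse inclusion. So in each round-$L$ scenario, $i$'s best attainable outcome is $\emptyset$ or lies in $U=U(t,\T_\varphi^L)$. If $|U|\le e$, the list $[U]$ gives him this outcome, by \eqref{first}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{char}]
Lemma \ref{families}(a) gives necessity. Lemma \ref{families}(b) gives sufficiency and the optimal list.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We show that $\T^L_\varphi\subseteq\T^L_{GS^k}$ by induction on $L$. Both sets are empty for $L=0$. Assume the inclusion for $L$, and take $t\in\T_\varphi^{L+1}$ with $t\notin\T^L_{GS^k}$. Then $t\notin\T_\varphi^L$, so $t$ is settled under $\varphi$ in round $L+1$. It thus belongs to a non-erratic student and has an $L$-optimal list of length at most $k$. By monotonicity of $U$ and Lemma \ref{families}(a),
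\[
|U(t,\T^L_{GS^k})|\le|U(t,\T^L_\varphi)|\le k.
\]
By Theorem \ref{char}, $t\in\T^{L+1}_{GS^k}$. This proves (a).

If $L<d_{GS^k}(t)$, then $t$ lies in neither $\T^L_{GS^k}$ nor $\T^L_\varphi$. Lemma \ref{families} gives
\[
\OO^L_{GS^k}(i,\omega)=\B(i,\omega,\T^L_{GS^k})\subseteq\B(i,\omega,\T^L_\varphi)\subseteq\OO^L_\varphi(i,\omega).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{outcome}]
Let $\mu=GS(P(\omega))$. If $\mu(i)$ is a school, it belongs to $U(t_i(\omega),\T)$ for every $\T$. By Lemma \ref{families}(a), it is on $i$'s list. Each list is a sublist of the true one, so $\mu$ is stable for the submitted lists. By (F1), everyone does at least as well as in $\mu$ according to his list, and hence according to his preference.
\end{proof}

In a crowded structure, say that the crowd \textbf{fills the schools} at $\omega$ if, for each school $s$, exactly $q_s$ of its members submit $\one{s}$, and the rest submit the empty list. Then $Ch^{(e)}$ allocates all seats in its first stage, whatever the others list. Note also that the crowd's lists never affect the $GS$ assignments of the other students, since deferred acceptance never rejects one of them in favor of a crowd member.

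\begin{proof}[Proof of Theorem \ref{china}]
Suppose that $Ch^{(e)}$ and $GS^e$ have the same set $\T$ of settled types after $L$ rounds, as they do for $L=0$. Let $t\notin\T$ be a type of a non-erratic student $i$. If $|U(t,\T)|\le e$, then $t$ is settled in round $L+1$ under both mechanisms, by Lemma \ref{families}(b).

If $|U(t,\T)|>e$, it is not settled in that round under $GS^e$. Under $Ch^{(e)}$, take any list $x$ and a school $s\in U(t,\T)$ outside its first $e$ entries. By Lemma \ref{simple}, there are $\omega\in t$ and simple lists $z_K$ with $s=\best(O_i^{GS}(P_J(\omega),z_K))$, where $J$ and $K$ are as in \eqref{same}. The crowd is contained in $K$, and we may let it fill the schools without changing this option set. By \eqref{same}, $s$ is $i$'s best option in the resulting round-$L$ scenario of $Ch^{(e)}$. No seat remains after the first stage, so $x$ does not give him $s$. Thus $t$ has no $L$-optimal list.

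The settled sets therefore agree in every round. The last assertion follows from Theorem \ref{main}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{regret}]
If $L\ge d_{GS^k}(t)$, the list with which $t$ was settled is still optimal, so $r^L_{GS^k}(t)=0$.

Let $L<d_{GS^k}(t)$. By Theorem \ref{main}(b), each round-$L$ scenario of $GS^k$ has a counterpart under $\varphi$ with the same state and the same option set $B$. Take a list for $\varphi$, and let $X$ be its set of schools. In the counterpart it gives an outcome no better than $\best(X\cap B)$. Under $GS^k$ the list $[X]$ gives exactly $\best(X\cap B)$. This proves (a).

For (b), the same reasoning shows that the truncated true list does at least as well under $GS^k$ as in the counterpart under $\varphi$. So a school in $B$ that improves on the former outcome improves on the latter.
\end{proof}

\begin{proof}[Verification of Table \ref{tab}]
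The students above position $p$ can fill at most $\lfloor(p-1)/400\rfloor$ schools, and with arbitrary lists these can be any schools. So $|U(t,\emptyset)|=\min\{10,\lfloor(p-1)/400\rfloor+1\}$. By Theorem \ref{char}, round one settles exactly the top $400k$ students under $SD^k$, for $k=4,6$.

For $k=6$, truthful reports by these students fill the elite schools. Every other type then has $|U|\le5$ and is settled in round two.

For $k=4$ and each elite school $s$, there is a state in which the top 1,600 fill the other four elite schools. If the remaining students list nothing, $s$ is the best option of any given later student. So $|U|\ge5$, and no further type is settled.

Under $\beta^4$ the top 400 are settled in round one and put their favorite school first. By Theorem \ref{main}, nobody below position 1,600 is ever settled. Consider a student in between, while only the top 400 are settled, and any list of his. One of his two favorite schools, say $s$, is not first on it. In some state that he considers possible, $s$ is his best school not filled by the top 400. Let 400 students below him submit $\one{s}$, and let the other unsettled students list nothing. Then $s$ is his best option and his list misses it. So none of these students is ever settled.
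\end{proof}

The remaining proofs use a standard property of the elimination.

\begin{lemma}\label{cover}
For every type $t$ of a non-erratic student and every list $x$ within the cap, some member of $A^{L+1}(t)$ is at least as good as $x$ in all $L$-admissible scenarios. Hence no list within the cap $L$-dominates a member of $A^{L+1}(t)$.
\end{lemma}

\begin{proof}
Dominance is a strict partial order on a finite set. So each member of $A^L(t)$ lies in $A^{L+1}(t)$ or is $L$-dominated by a member of it. The sets of admissible scenarios shrink with $L$, and the first claim follows by induction. If $x$ $L$-dominated a member of $A^{L+1}(t)$, so would the list provided by the first claim, which is impossible.
\end{proof}

\begin{proof}[Proof of Theorem \ref{nested}]
We treat both parts together. In (a), let $\varphi=GS^\ell$ and $N=I$, and call every profile \emph{plain}. In (b), let $\varphi=Ch^{(\ell)}$, let $N$ be the set of students outside the crowd, and call a profile plain if the crowd fills the schools. At a plain profile, $\varphi(y)$ and $GS(y^\ell)$ agree on $N$. All matchings below are restricted to $N$.

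Let $W^L(\omega)$ be the set of matchings $GS(y^\ell)$, where $y$ survives $L$ rounds under $\varphi$ at $\omega$. Changing only the crowd's lists, we can make any surviving profile plain without changing this matching. So $W^L(\omega)\subseteq M^L_\varphi(\omega)$, and it suffices to prove
\begin{equation}\label{ind}
M^L_{GS^k}(\omega)\subseteq W^L(\omega)\quad\text{for all }\omega.
\end{equation}
For $L=0$ this holds because every matching is produced by simple lists. Assume it for $L$.

Under serial dictatorship, a student's option set consists of the schools not filled by the students above him. It is therefore determined by the state and the matching. For a type $t$ of a student in $N$, let $\mathcal F(t)$ be the family of his option sets in the $L$-admissible scenarios of $GS^k$. For a list $x$, let $x(B)$ be its first entry in $B$, or $\emptyset$ if there is none. By \eqref{ind}, for each $B\in\mathcal F(t)$ there is a plain $L$-admissible scenario of $\varphi$ in which every list $x$ gives him $x^\ell(B)$.

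Now let $y$ survive $L+1$ rounds under $GS^k$ at $\omega$, and let $\mu=GS(y)$. Fix $i\in N$. Let $t=t_i(\omega)$, and let $B_i\in\mathcal F(t)$ be his option set at $y$.

\smallskip
\emph{Claim. Some list $x_i$ survives $L+1$ rounds for $t$ under $\varphi$ and satisfies $x_i^\ell(B_i)=\mu(i)$.}
\smallskip

If $i$ is erratic, take $\one{\mu(i)}$. Otherwise, let $Y$ be the set of schools on $y_i$. The list $[Y]$ is always at least as good as $y_i$. By Lemma \ref{cover}, it follows that $y_i(B)=\best(Y\cap B)$ for all $B\in\mathcal F(t)$.

Choose $X\subseteq Y$ of size $\min\{\ell,|Y|\}$, containing $\mu(i)$ if this is a school. Then $\best(X\cap B_i)=\mu(i)$. Apply Lemma \ref{cover} to the list $[X]$ under $\varphi$. It gives a list $x_i$ that survives $L+1$ rounds and satisfies
\begin{equation}\label{better}
x_i^\ell(B)\mathrel{R_i}\best(X\cap B)\quad\text{for all }B\in\mathcal F(t).
\end{equation}
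Let $Z$ consist of $Y\setminus X$ and the schools on $x_i^\ell$. Then $|Z|\le k$, so $[Z]$ is a permitted list under $GS^k$. By \eqref{better}, it is at least as good as $y_i$ for every $B\in\mathcal F(t)$. By Lemma \ref{cover}, it cannot be better for any of them. Hence
\[
\mu(i)=\best(Z\cap B_i)\mathrel{R_i}x_i^\ell(B_i)\mathrel{R_i}\best(X\cap B_i)=\mu(i).
\]
Preferences are strict, so the claim follows.

Run serial dictatorship on the lists $x_i^\ell$. If everyone above $i$ gets his assignment in $\mu$, then $i$ faces $B_i$ and gets $\mu(i)$. By induction along the priority order the outcome is $\mu$. This proves \eqref{ind} for $L+1$.

For the last assertion, let $x$ be a best response for $t$ in all $L$-admissible scenarios of $\varphi$. The plain scenarios show that $x^\ell(B)=\best(B)$ for every $B\in\mathcal F(t)$. So $x^\ell$ is a best response in all $L$-admissible scenarios of $GS^k$.
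\end{proof}

\begin{proof}[Proof of Proposition \ref{paradox}]
The construction uses an interrupter in the sense of Kesten \cite{Kesten}. The students are $w,h,j,g_1,\dots,g_4$. The schools are $a,c,c',b_1,\dots,b_4$, with one seat each. A state is a pair $(p,\theta)\in\{1,2,3,4\}\times\{0,1\}$. Student $j$ observes $p$, student $w$ observes $\theta$, and the others observe nothing. The acceptable schools are
\[
P_h:\ a,b_4,b_3,b_2,b_1;\qquad P_j:\ a,c,c';\qquad P_{g_r}:\ b_r,a.
\]
Student $w$ accepts only $c$ if $\theta=1$, and no school if $\theta=0$.

Student $w$ has top priority everywhere. At $a$ he is followed by $g_1,\dots,g_4,j,h$. At $b_r$ he is followed by $h,g_r$ if $r\le p$, and by $g_r,h$ if $r>p$. The remaining priorities are fixed arbitrarily.

Consider the first round, when the others' lists are unrestricted. For a student other than $w$, all schools may be options, and $w$ can remove any single one. So under $GS^2$ each of these students keeps only lists of two acceptable schools in their true order. Under $GS^3$, students $j$ and $g_r$ keep only their true lists. Here the third entry matters as well, since $g_1$ and $w$ can take $j$'s first two choices, and $h$ and $w$ can take those of $g_r$ when $p=4$. In both games, after this round $g_r$ lists $(b_r,a)$, and $w$ takes $c$ if $\theta=1$ and lists nothing otherwise. From then on, $b_r$ is an option for $h$ exactly when $r\le p$.

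Under $GS^3$, student $j$ always applies to $a$ first, so $a$ is never an option for $h$. His best option is $b_p$. No list of three schools covers all four values of $p$.

Under $GS^2$ we argue for $p=4,3,2,1$ in turn. Suppose that no surviving list of $h$ contains a school $b_r$ with $r>p$, and that the types of $j$ who observe a value above $p$ list $(c,c')$. This is vacuous for $p=4$.

Consider the type of $j$ who observes $p$. If he applies to $a$, then $h$ cannot keep $a$ and applies to some $b_r$ with $r\le p$. There $h$ displaces $g_r$, who takes $a$ from $j$. So $a$ is not an option for this type. School $c'$ is always an option, and $c$ is one exactly when $\theta=0$. Thus $(c,c')$ dominates $(a,c)$ and $(a,c')$, and these are eliminated by Lemma \ref{cover}. Once this has happened, $a$ is an option for $h$ at every state at which $b_p$ is.

Let $p\ge2$. Each list $(b_p,b_r)$ of $h$ is now dominated by $(a,b_r)$. The list $(a,b_1)$ is always at least as good as $(a,b_p)$, and we show that it is sometimes better. At a state $(1,\theta)$, student $j$ can get $a$ against the list $(a,b_p)$. So while that list survives, Lemma \ref{cover} implies that the type of $j$ who observes $1$ keeps a list starting with $a$. In the corresponding scenario, $(a,b_p)$ gives $h$ nothing and $(a,b_1)$ gives him $b_1$. Hence all lists of $h$ containing $b_p$ are eliminated, and the induction continues.

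In the end $h$ lists $(a,b_1)$ and every type of $j$ lists $(c,c')$. The matching at each state is unique, and it gives $a$ to $h$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{width}]
For a type $t$ of student $i$, let $V(t)=\{GS_i(P(\omega)):\omega\in t\}\setminus\{\emptyset\}$.

(a)$\Leftrightarrow$(b). We always have $V(t)\subseteq U(t,\T)$, so (b) implies (a) by Theorem \ref{char}. Equality holds once $\T$ contains all types of the students above $i$. So under (a), by induction, all types of the $p$th student are settled by round $p$.

(a)$\Rightarrow$(c). Suppose that after $p-1$ rounds every surviving profile gives the first $p-1$ students their assignments in $GS(P(\omega))$, at every state. For a type $t$ of the $p$th student, the list $[V(t)]$ is within the cap. It gives him his assignment in $GS(P(\omega))$, which is his best attainable outcome, in every $(p-1)$-admissible scenario. By Lemma \ref{cover}, so does each list in $A^p(t)$. Induction gives (c) with $L=|I|$.

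(c)$\Rightarrow$(d). Use $GS^k$ and any surviving list for each type.

(d)$\Rightarrow$(a). A mechanism assigns only listed schools, so the list of type $t$ contains $V(t)$.
\end{proof}

\end{document}
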